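# A Short Proof of the Exact Head Complexity of Symmetric Boolean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Viswanathan, Dimitrov, Rocca, and Sirikonda showed that three quantities coincide for every symmetric Boolean function $f$: the number of heads that a one-layer attention-only transformer needs to represent $f$, the threshold degree of $f$, and the number of changes in its Hamming-weight profile. We give a self-contained proof of about one page in which a single construction yields both bounds. The construction is a transformer of width one without positional embeddings. Applied to $f$, it gives the upper bound. Applied to $f\oplus\mathrm{PARITY}$, it gives the lower bound. The proof needs no normal form, symmetrization, or counting of sign changes of a symmetrized polynomial. An appendix gives short proofs of the same authors' normal form, weighted-sum bound, and ten-bit separation.

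**Keywords:** multi-head attention, expressivity, symmetric functions, threshold degree.

## 1 Introduction

When a trained transformer spreads a computation over several attention heads, one would like to know whether fewer heads could have done the job. Exact answers are rare, and symmetric Boolean functions supply one. Theorem 5 of Viswanathan et al. [2026] says that a single attention layer needs one head for each change in the function's value as the Hamming weight increases, whatever its width and positional embeddings. This is the theorem we reprove.

**Related work.** Kozachinskiy et al. [2026] and Hsu [2026] obtain lower bounds for parity by treating attention heads as rational functions. Rajaraman et al. [2026] show that $n$-bit parity needs exactly $n$ heads, using an alternating sum and partial fractions. Hsu and Xu [2026] determine the head count for all symmetric functions in a model without positional embeddings, and they also allow polynomial readouts. Both their proof and the proof written out by Viswanathan et al. use the symmetrization method of Minsky and Papert [1969]. The latter also builds its heads through an exact normal form for arbitrary attention layers. The threshold degree of symmetric functions is given by Aspnes et al. [1994], from whom we take the idea of pairing a function with its XOR with parity. Appendix A attributes each ingredient.

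These accounts of the symmetric case treat construction and optimality as separate problems, which suggests a question:

> Can the attention layer that attains the bound also prove that the bound is optimal?

It can. At each of the $n$ steps between Hamming-weight levels, exactly one of $f$ and $f\oplus\mathrm{PARITY}$ changes value. The construction therefore spends $n$ heads on the two functions together. An alternating sum shows that together they need $n$, so no head can be saved on either.

## 2 Research Result

**Setup.** We use the model of Viswanathan et al. [2026]. An input $x\in\{0,1\}^n$ is followed by a query token $q$. Token embeddings $e_0,e_1,e_q$ and positional embeddings $p_1,\dots,p_n,p_q$ in $\mathbb R^{d_{\rm model}}$ give the vectors
$$u_i=e_{x_i}+p_i\quad(i\in[n]),\qquad u_q=e_q+p_q .$$
Head $h\in[H]$ has matrices $W_Q^{(h)},W_K^{(h)},W_V^{(h)}\in\mathbb R^{d_{\rm head}\times d_{\rm model}}$ and $W_O^{(h)}\in\mathbb R^{d_{\rm model}\times d_{\rm head}}$. The readout is a vector $w$ and a threshold $\tau$. Write
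$$\kappa_h(u)=\langle W_K^{(h)}u,\;W_Q^{(h)}u_q\rangle,\qquad \nu_h(u)=\langle w,\;W_O^{(h)}W_V^{(h)}u\rangle$$
for the logit and the value after readout. With $j$ ranging over $[n]\cup\{q\}$, the *score* of the model is
$$S(x)=c+\sum_{h=1}^H\frac{N_h(x)}{D_h(x)},\qquad N_h=\sum_j e^{\kappa_h(u_j)}\nu_h(u_j),\qquad D_h=\sum_j e^{\kappa_h(u_j)},\tag{1}$$
where $c=\langle w,u_q\rangle-\tau$.

A real function *represents* $f:\{0,1\}^n\to\{0,1\}$ if, on the cube, it is positive exactly where $f=1$. The *head complexity* $H^*(f)$ is the least $H\ge0$ for which some score (1) represents $f$, with all dimensions and parameters free. The *threshold degree* $\deg_\pm(f)$ is the least degree of a polynomial that represents $f$. Constants have degree zero, and $|x|=\sum_i x_i$.

### 2.1 Bounding Head Complexity

We need two known facts about arbitrary Boolean functions, and we prove both.

**Lemma 1 (Clearing denominators).** $\deg_\pm(f)\le H^*(f)$.

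*Proof.* Each summand of $N_h$ or $D_h$ depends on at most one bit, and every function of one bit is affine. Hence $N_h$ and $D_h$ are affine on the cube. Since $D_h>0$, the product $S\prod_hD_h$ is a polynomial of degree at most $H$ with the same signs as $S$. ∎

**Lemma 2 (Pairing with parity).** If $g=f\oplus\mathrm{PARITY}_n$, then $\deg_\pm(f)+\deg_\pm(g)\ge n$.

*Proof.* Let polynomials $P$ and $Q$ represent $f$ and $g$. After subtracting a small positive constant from each, we may assume that neither vanishes on the cube. Then $PQ$ has sign $(-1)^{|x|}$, so
$$\sum_{x\in\{0,1\}^n}(-1)^{|x|}P(x)Q(x)>0 .$$
A monomial that omits $x_i$ contributes zero to this sum, because flipping $x_i$ cancels its terms in pairs. So some monomial of $PQ$ contains all $n$ variables. ∎

### 2.2 Exact Head Complexity for Symmetric Functions

Let $f(x)=F(|x|)$, and let $C(F)$ be the number of $k\in[n]$ with $F(k-1)\ne F(k)$.

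**Theorem 1 (Exact symmetric characterization).** For every symmetric Boolean function $f$ with profile $F$,
$$H^*(f)=\deg_\pm(f)=C(F).$$
The minimum number of heads is attained with $d_{\rm model}=d_{\rm head}=1$ and all positional embeddings zero.

**Corollary 1 (Parity).** $H^*(\mathrm{PARITY}_n)=n$, and width one suffices.

**Upper bound.** Put $C=C(F)$. Take heads $h=1,\dots,C$ with scalar parameters
$$e_0=0,\quad e_1=e_q=1,\quad p_j=0,\quad w=W_Q^{(h)}=W_V^{(h)}=1,\quad W_K^{(h)}=\ln h,\quad W_O^{(h)}=a_h .$$
If $|x|=k$, the embedded sequence has $k+1$ ones and $n-k$ zeros. Head $h$ gives weight $h$ to each one and weight $1$ to each zero. In terms of the ratio $t_k=(n-k)/(k+1)$, the score is therefore
$$S(x)=1-\tau+\sum_{h=1}^{C}\frac{a_h\,h}{t_k+h}.\tag{2}$$

We have $t_0>t_1>\dots>t_n=0$. Choose $\theta_1,\dots,\theta_C$, one in each interval $(t_k,t_{k-1})$ for which $F(k-1)\ne F(k)$. Put $\sigma=2F(0)-1$ and
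$$R(t)=\sigma\prod_{h=1}^{C}\frac{t-\theta_h}{t+h}.$$
The nonzero numbers $R(t_0),\dots,R(t_n)$ start with sign $\sigma$ and change sign exactly when $F$ changes. Thus $R(t_{|x|})$ represents $f$.

The function $R$ has simple poles at $-1,\dots,-C$ and tends to $\sigma$ at infinity. Its partial-fraction expansion is therefore $R(t)=\sigma+\sum_h b_h/(t+h)$ with real $b_h$. This is (2) with $a_h=b_h/h$ and $\tau=1-\sigma$. For $C=0$ the product and sums are empty, and the argument is unchanged. Hence
$$H^*(f)\le C(F)\qquad\text{for every symmetric }f.\tag{3}$$

**Lower bound.** The function $g=f\oplus\mathrm{PARITY}_n$ is also symmetric. Its profile $G$ changes exactly at the steps where $F$ does not, so $C(F)+C(G)=n$. Therefore
$$C(F)=n-C(G)\overset{(3)}{\le}n-H^*(g)\overset{\text{Lem. 1}}{\le}n-\deg_\pm(g)\overset{\text{Lem. 2}}{\le}\deg_\pm(f)\overset{\text{Lem. 1}}{\le}H^*(f)\overset{(3)}{\le}C(F).$$
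Equality holds throughout, which completes the proof of Theorem 1. ∎

**Example.** For two-bit XOR, $(t_0,t_1,t_2)=(2,\tfrac12,0)$. The roots $1$ and $\tfrac14$ give
$$R(t)=-\frac{(t-1)(t-\frac14)}{(t+1)(t+2)}=-1-\frac{5/2}{t+1}+\frac{27/4}{t+2}.$$
The scores at weights $0,1,2$ are $-\tfrac7{48},\ \tfrac1{30},\ -\tfrac18$.

### 2.3 The Remaining Theorems

Lemma 1 and Theorem 1 cover Theorems 2 and 5 of Viswanathan et al. [2026]. Their other three theorems play no part in the proof above. Each also has a shorter proof, given in Appendix B.

**Definition 1 (Admissible pair).** Affine functions $N=b+\sum_iA_ix_i$ and $D=d+\sum_iB_ix_i$ form an *admissible pair* if:

1. $D>0$ on the cube;
2. all $B_i$ have the same sign in $\{-,0,+\}$;
3. when all $B_i$ are zero, all $A_i$ have the same sign in $\{-,0,+\}$.

**Theorem 2 (Normal form; their Theorem 1).** The scores of $H$-head models are exactly the functions $c+\sum_{h=1}^HN_h/D_h$ with $c\in\mathbb R$ and every pair $(N_h,D_h)$ admissible. Thus $H^*(f)$ is the least $H$ for which such a sum represents $f$.

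**Theorem 3 (Weighted sums; a sharpening of their Theorem 4).** Let $T(x)=\sum_i\lambda_ix_i$ with all $\lambda_i>0$, and let $T_0<\dots<T_{M-1}$ be its values on the cube. If $f=F\circ T$, then $H^*(f)$ is at most the number of changes in $F(T_0),\dots,F(T_{M-1})$, and so at most $M-1$. In particular, $\lambda_i=2^{i-1}$ gives $H^*(f)\le2^n-1$ for every $f$.

**Theorem 4 (Strict separation; their Theorem 3).** Write ten bits as $(s,y)\in\{\pm1\}^5\times\{\pm1\}^5$ through $x_i\mapsto1-2x_i$. Let $f_{10}$ be the function represented by
$$Q(s,y)=\Big(\sum_is_i\Big)\Big(\sum_iy_i\Big)-3\sum_is_iy_i .$$
Then $\deg_\pm(f_{10})=2$ and $H^*(f_{10})\ge3$.

## 3 Meta-Analysis

### 3.1 What the proof removes

The proof of Theorem 1 keeps two elementary steps from the earlier arguments: clearing denominators and expanding in partial fractions. It removes the two longer ones.

**Realizing fractions as heads.** Viswanathan et al. first choose abstract fractions. They then invoke the converse direction of their normal form, which recovers attention parameters by cases and embeds them in dimension $4H$. Here the scalar model comes first. In the variable $t$, its score (2) is already a partial-fraction expansion, so nothing remains to be realized.

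**Symmetrization.** Their lower bound multilinearizes a polynomial, averages it over all permutations, rewrites the average in one variable, and locates its roots. Hsu and Xu cite the same reduction to one variable. Here no multivariate polynomial is ever made univariate. The lower bound uses only a second application of (3) and the cancellation in Lemma 2.

### 3.2 Significance of result

Lemma 1 uses only that $u_i$ depends on $x_i$ alone and that $u_q$ is fixed. The answer $C(F)$ is therefore the same for scalar models without positional embeddings as for models of any width with arbitrary embeddings of token–position pairs. Moreover, one fixed list of attention patterns serves every symmetric function. An optimal model takes the first $C(F)$ of them and adjusts only the output weights and the threshold.

### 3.3 Limitations

The equality in Theorem 1, both lemmas, and the use of partial fractions are known. The contribution is the shorter route through them and the width-one construction. We do not treat the polynomial readouts of Hsu and Xu, and we claim no bounds on weights or margins. Unlike the proofs of Viswanathan et al., these proofs have not been machine-checked.

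## A Relation to Earlier Work

**Clearing denominators.** Lemma 1 and its proof appear, for their respective models, in Hsu and Xu [2026], Rajaraman et al. [2026], and Viswanathan et al. [2026]. The rational description of heads goes back at least to Kozachinskiy et al. [2026].

**Pairing with parity.** That parity has threshold degree $n$ is due to Minsky and Papert [1969]. Rajaraman et al. apply the alternating sum directly to attention layers. Lemma 2 is a form of the easy direction of the duality of Aspnes et al. [1994] between a function and its product with parity. Their Lemma 2.6 gives $\deg_\pm(f)=C(F)$, and to our recollection they also derive it from this pairing. We use the pairing with attention layers in place of polynomials, so that one construction closes all the inequalities at once.

**The construction.** Heads whose denominators are affine in $|x|$ occur in all three of the recent papers on exact head counts. Rajaraman et al. combine them by partial fractions to compute parity in dimension $n+3$. Viswanathan et al. place one root at each change of $F$ and then take partial fractions, as we do. For linear readouts, Hsu and Xu already have scalar keys and values. In their model, however, each head has its own key and value tables, and the query does not attend to itself. The construction in Section 2.2 obtains all queries, keys, and values from one shared scalar embedding.

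## B Proofs of the Remaining Results

### B.1 Normal Form

**From heads to admissible pairs.** Fix a head in (1) and drop its index. As in Lemma 1, $N$ and $D$ are affine and $D>0$. Put $\rho_i=e^{\kappa(e_0+p_i)}>0$ and $\alpha=e^{\kappa(e_1-e_0)}$. The slopes of $D$ are $B_i=(\alpha-1)\rho_i$. If $\alpha=1$, the slopes of $N$ are $A_i=\nu(e_1-e_0)\rho_i$. So the pair is admissible. This direction is the calculation of Viswanathan et al.

**From admissible pairs to heads.** We use a one-hot embedding, as Rajaraman et al. do for their precision bound. Let $e_0,e_1,e_q,p_1,\dots,p_n$ be the standard basis of $\mathbb R^{n+3}$. Set $p_q=0$, $d_{\rm head}=1$, $W_Q^{(h)}=e_q^\top$, and $W_O^{(h)}=w=e_q$. Then $\kappa_h=W_K^{(h)}$ and $\nu_h=W_V^{(h)}$ can be prescribed freely on the basis, separately for each head. Each head can therefore realize
$$D=\gamma+\sum_i\rho_i\,r(x_i),\qquad N=\eta+\sum_i\rho_i\,r(x_i)\,(m_i+\beta x_i)$$
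for any positive $\gamma,\rho_i,r(0),r(1)$ and any real $\eta,m_i,\beta$. Given an admissible pair, take $\varepsilon>0$ small and choose these parameters as follows.

- Suppose the $B_i$ are nonzero. Let $\ell(z)=z$ if they are positive and $\ell(z)=1-z$ if they are negative. The target denominator is $\delta+\sum_i|B_i|\,\ell(x_i)$, where $\delta>0$ is its minimum on the cube. Take $\rho_i=|B_i|$, $r=\ell+\varepsilon$, $\gamma=\delta-\varepsilon\sum_i\rho_i$, $m_i=A_i/B_i$, and $\beta=0$.
- Suppose the $B_i$ are zero. Write $A_i=\xi\rho_i$ with $\xi\in\{-1,0,1\}$ and $\rho_i>0$. Take $r\equiv\varepsilon$, $\gamma=d-\varepsilon\sum_i\rho_i$, $m_i=0$, and $\beta=\xi/\varepsilon$.

In both cases $\gamma>0$, the denominator is the required one, and the numerator has slopes $A_i$. The free parameter $\eta$ sets the numerator's intercept, and $\tau$ sets $c$. ∎

### B.2 Weighted Sums

Add one coordinate to the model of Section 2.2. Take $e_0=p_q=0$, $e_1=e_q=w=(1,0)^\top$, and $p_i=(0,\ln\lambda_i)^\top$, with
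$$W_Q^{(h)}=W_V^{(h)}=(1,0),\qquad W_K^{(h)}=(\ln h,\,1),\qquad W_O^{(h)}=a_hw .$$
Position $i$ now has weight $\lambda_ih^{x_i}$, and the query has weight $h$. The score is (2) with $t_k$ replaced by $(\sum_i\lambda_i-T)/(T+1)$. This quantity is nonnegative and strictly decreasing along $T_0,\dots,T_{M-1}$. The construction of $R$ used nothing else about the $t_k$, so it again needs one head per change. ∎

### B.3 Strict Separation

We keep the test vectors of Viswanathan et al. and replace their rank and diagonal-dominance argument by convexity. Let $z^{(j)}\in\{\pm1\}^5$ have its only $-1$ in position $j$, so that $Q(s,\pm z^{(j)})=\pm6s_j$. For a polynomial $P$ representing $f_{10}$, put $L_y(s)=P(s,y)-P(-s,y)$. Then
$$L_{z^{(j)}}(s)>0>L_{-z^{(j)}}(s)\qquad\text{for all }s\in\{\pm1\}^5\text{ with }s_j=1.\tag{4}$$
If $P$ were affine, $L_y$ would not depend on $y$, contradicting (4). Hence $\deg_\pm(f_{10})=2$, and Lemma 1 gives $H^*(f_{10})\ge2$.

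Suppose two heads suffice. Then $P=cD_1D_2+N_1D_2+N_2D_1$ represents $f_{10}$, where $N_1,N_2,D_1,D_2$ are affine in $(s,y)$. Choose a nonzero $v\in\mathbb R^5$ orthogonal to the four vectors of $s$-coefficients of these forms. Scale it so that $v_j=\max_i|v_i|=1$ for some $j$. Each form takes the same value at $(v,y)$ and $(-v,y)$, so $L_{z^{(j)}}(v)=0$.

Since $\deg P\le2$, the function $L_{z^{(j)}}$ is linear. The vector $v$ is a convex combination of sign vectors with $s_j=1$, so (4) gives $L_{z^{(j)}}(v)>0$. This contradiction proves $H^*(f_{10})\ge3$. ∎
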